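# Conditional Risk Minimization for Stationary Processes: A Characterization of Learnability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which hypothesis classes can be learned with respect to the *conditional risk*, the expected loss on the next sample given all samples seen so far. For any bounded Borel loss, we prove that some learner has vanishing excess conditional risk on every stationary process if and only if the class carries a *universal prior*. This is a single distribution that gives positive mass to the nearly optimal hypotheses of every data distribution. Equivalently, the class can be learned consistently from i.i.d. data under pure differential privacy. No mixing, smoothness or capacity assumption is involved. We also characterize the classes whose conditional risk can be estimated uniformly. That requirement is strictly stronger: affine classifiers violate it and are nevertheless learnable.

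## 1 Introduction

For independent and identically distributed (i.i.d.) data, learning theory can tell which sets of classifiers are learnable. Much of the data met in practice is not of this kind. A classifier that inspects parts on a production line sees defects that depend on the current batch of material and on the wear of the tools. The parts already inspected therefore say a lot about the next one. The operator wants the best classifier for the next part, and this need not be the one that is best on average over the year.

This goal is expressed by the *conditional risk*. Zimin and Lampert (2015) gave a consistent method for minimizing it when the conditioning is on a fixed number of recent samples. They assume that the process is stationary and β-mixing, that histories have a density bounded from above and below, and that the risk is Lipschitz in the history. Later they defined learnability for the full history and found sufficient conditions for it. In this work we look for a condition that is both necessary and sufficient, assuming nothing about the process beyond stationarity.

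Two difficulties arise. First, the usual route through uniform convergence is closed, already for linear classifiers. Second, an impossibility proof has to produce a *stationary* process. The natural adversary picks each distribution in response to the earlier ones, and may never repeat itself. For a loss that is merely measurable, no evident compactness argument turns such a sequence into a stationary one.

We obtain the following results:

- a **characterization of conditional learnability** by the existence of a universal prior, or equivalently by private learnability;
- an **explicit learner with a finite sample bound**, which needs no choice of history length or bandwidth;
- a proof that **mixing assumptions do not change the answer** for classes of vanishing sequential complexity;
- a **characterization of uniform convergence** for estimators of the conditional risk.

The main new part is the necessity of the prior. It rests on a lemma that turns an adversary who can continue for uncountably many steps into a stationary process.

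## 2 Risk minimization

The sample space $\mathcal Z$ and the hypothesis class $\mathcal H$ are nonempty standard Borel spaces, and the loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$ is Borel. For a distribution $\mu$ on $\mathcal Z$ we write

$$R(h,\mu)=\int\ell(h,z)\,\mu(dz),\qquad R^*(\mu)=\inf_{h\in\mathcal H}R(h,\mu),$$

$$G_\varepsilon(\mu)=\{h: R(h,\mu)\le R^*(\mu)+\varepsilon\}.$$

The function $R$ is Borel. Hence the sets $\{\mu:R^*(\mu)<a\}$ are analytic, i.e. projections of Borel sets, and are measurable for every completed probability measure. The facts about Borel and analytic sets that we use are in Kechris (1995).

We observe $z_1^N=(z_1,\dots,z_N)$ from a stationary process, which we extend to all $t\in\mathbb Z$. Let $P_N$ be the conditional distribution of $z_{N+1}$ given $z_1^N$. The conditional risk of $h$ is $R(h,P_N)$.

A *learner* is a sequence of Borel probability kernels $A_N$ from $\mathcal Z^N$ to $\mathcal H$. It draws $h_N\sim A_N(z_1^N)$ using its own randomness, and suffers the excess conditional risk

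$$\Delta_N=R(h_N,P_N)-R^*(P_N)\in[0,1].$$

The learner is thus compared with an oracle that knows the process and picks a new hypothesis at every step.

**Definition 1.** $\mathcal H$ is *conditionally learnable* for a family of processes if one learner achieves $\Delta_N\to0$ in probability on each of them. It is *conditionally learnable on average* if one learner achieves $\frac1N\sum_{i\le N}\mathbb E\Delta_i\to0$ on each of them.

The first notion is that of Zimin and Lampert (2017), with randomization allowed. It is equivalent to $\mathbb E\Delta_N\to0$, so it implies the second.

Our negative results use two small families of stationary processes. A *Bernoulli shift* has the form $z_t=\varphi((w_{t+i})_{i\in\mathbb Z})$ with $\varphi$ measurable and $w$ i.i.d. Every Bernoulli shift is ergodic. A process is *1-dependent* if $z_{-\infty}^t$ and $z_{t+2}^\infty$ are independent, so that its mixing coefficients satisfy $\beta(j)=0$ for $j\ge2$.

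## 3 Related work

The conditional risk was studied for exchangeable data by Pestov (2010), and through weighted empirical averages by Kuznetsov and Mohri (2015). Wintenberger (2017) bounds its sum over time. Dawid and Tewari (2022) relate learning under arbitrary processes to online learning, but compare with a single fixed hypothesis.

The papers of Zimin and Lampert are the closest to ours. The first one (2015) proves uniform convergence of a kernel estimator for a finite history. The later ones (2017, 2018) treat the full history, given computable bounds on the discrepancies between conditional distributions and a bound on sequential covering numbers. These are sufficient conditions, and they do not identify the learnable classes.

Universal prediction of stationary sequences has a long history. The conditional distribution of the next sample can be estimated in the weak topology, or on any fixed set (Ornstein, 1978; Morvai et al., 1996, 1997). For regular losses, the optimal long-run average loss can be attained (Algoet, 1994; Györfi et al., 1999; Biau et al., 2010). Our learner combines two ideas from this literature: exponential weighting of partition-based rules, and averaging over the length of the training window (Morvai et al., 1997; Han et al., 2021). The sufficiency part of our main theorem should be seen as an adaptation of these methods.

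Which losses allow universal consistency has been asked for metric losses, with i.i.d. data or adversarial responses (Blanchard and Jaillet, 2023; Tsir Cohen et al., 2026). We know of no earlier answer for general bounded losses and stationary processes.

Beimel et al. (2013) characterize the sample complexity of pure private learning by probabilistic representations. A universal prior is a non-uniform version of their notion, and its equivalence with private learnability follows their argument. Blanchard et al. (2026) connect online and private learning under constraints on the data distribution. The connection to the conditional risk appears to be new.

On the technical side, Lemma 2 below was suggested by the theory of Borel quasi-orders. There, an uncountable well-ordered chain forces a copy of the order along the orbits of the dyadic odometer (Harrington et al., 1988; Kanovei, 1998). We need relations of all arities without transitivity, and give a direct proof.

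## 4 Results

We first define the condition and the learner, then state the theorems, and then give the proofs.

**Definition 2.** A *prior* is a probability distribution $\pi$ on $\mathcal H$. It is *universal* if $\pi(G_\varepsilon(\mu))>0$ for every distribution $\mu$ on $\mathcal Z$ and every $\varepsilon>0$.

Call $\mathcal H_0\subseteq\mathcal H$ *sufficient* if $\inf_{h\in\mathcal H_0}R(h,\mu)=R^*(\mu)$ for all $\mu$. A prior with an atom at each element of a countable sufficient subclass is universal. By dominated convergence, $\mathcal H_0$ is sufficient if every $\ell(h,\cdot)$ is the pointwise limit of a sequence of losses from $\mathcal H_0$. For countable $\mathcal Z$ a countable subclass with this property always exists, because $[0,1]^{\mathcal Z}$ is then separable and metrizable.

Fix finite Borel partitions $\mathcal U_0=\{\mathcal Z\},\mathcal U_1,\mathcal U_2,\dots$ that refine one another and generate the Borel sets of $\mathcal Z$. The *context* $c_m(t)$ lists the cells of $\mathcal U_m$ that contain $z_{t-m+1},\dots,z_t$. A *rule* $g$ of depth $m$ assigns a hypothesis to each of the finitely many contexts of that depth. We write $g_t=g(c_m(t))$.

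**Definition 3.** Given a prior $\pi$ and $N\ge1$, let $n=\lceil N/2\rceil$ and $\eta=n^{-1/2}$. Let $\Pi$ be the distribution on rules that picks a depth $m\in\{0,\dots,n\}$ with probability proportional to $2^{-m}$, and then draws the values of the rule independently from $\pi$. The *conditional Gibbs learner* draws $J$ uniformly from $\{0,\dots,n-1\}$, draws $g$ from the distribution proportional to

$$\exp\Big(-\eta\sum_{t=N-J}^{N-1}\ell(g_t,z_{t+1})\Big)\,\Pi(dg),$$

and outputs $h_N=g_N$.

Only $z_1^N$ is used, since $N-2n+2\ge1$. Given the depth and the window, the output is scored by its loss on those samples whose context equals the present one. Up to scaling, this is the weighted loss of Zimin and Lampert (2015) with a histogram kernel.

**Definition 4.** $\mathcal H$ is *privately learnable* if some learner achieves $\Delta_N\to0$ in probability on every i.i.d. process and is purely differentially private. The latter means that, for some $\alpha<\infty$, the measures $A_N(S)$ and $A_N(S')$ satisfy $A_N(S)\le e^\alpha A_N(S')$ whenever the samples $S,S'$ differ in one entry.

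Our main result is the following.

**Theorem 1.** *The following are equivalent.*

- *(a) $\mathcal H$ has a universal prior.*
- *(b) $\mathcal H$ is conditionally learnable for all stationary processes.*
- *(c) $\mathcal H$ is conditionally learnable on average for all Bernoulli shifts.*
- *(d) $\mathcal H$ is privately learnable.*

*If they fail, there is $\delta>0$ such that for every learner some Bernoulli shift satisfies $\mathbb P[\Delta_N>\delta]\ge1/4$ for all $N\ge1$.*

The prior in (a) is fixed before any data are seen. A learner that constructs new hypotheses from its observations therefore learns no more classes than one that reweights a fixed prior. The equivalence of (b) and (c) shows that controlling each step is possible for the same classes as controlling the average over steps.

The positive part has a finite sample form. Let $\mu_c$ be the distribution of $z_1$ given $c_m(0)=c$, and let $P_\infty$ be its distribution given $z_{-\infty}^0$. The cost of using the context instead of the whole past is

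$$\gamma_m=\mathbb E R^*(\mu_{c_m(0)})-\mathbb E R^*(P_\infty).$$

**Theorem 2.** *Let $\pi$ be universal. For every stationary process, every $m\le n=\lceil N/2\rceil$ and every $\varepsilon>0$, the conditional Gibbs learner satisfies*

$$\mathbb E\Delta_N\le\gamma_m+\varepsilon+\frac1{\sqrt n}\Big(m+1+\sum_c\ln\frac1{\pi(G_\varepsilon(\mu_c))}\Big),$$

*where $c$ ranges over the contexts of depth $m$ that have positive probability. Moreover, $\gamma_m\to0$.*

Next we ask whether mixing makes more classes learnable. Recall the sequential Rademacher complexity

$$\mathfrak R_n=\sup_{\mathbf z}\ \mathbb E_\sigma\sup_{h}\frac1n\sum_{t=1}^n\sigma_t\,\ell\big(h,\mathbf z_t(\sigma_1^{t-1})\big),$$

where the $\sigma_t$ are independent uniform signs and $\mathbf z$ ranges over binary trees with labels in $\mathcal Z$. It tends to zero exactly when the sequential fat-shattering dimension is finite at all scales (Rakhlin et al., 2015). This is the capacity assumption of Zimin and Lampert (2018).

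**Theorem 3.** *If $\mathfrak R_n\to0$, then $\mathcal H$ is conditionally learnable for all stationary 1-dependent processes if and only if it has a universal prior.*

For such classes the same criterion therefore applies to the stationary β-mixing processes. Example 4 shows that the capacity assumption cannot simply be dropped.

Finally, an *estimator* is a sequence of Borel functions $\hat R_N(h,z_1^N)$. It is *uniformly consistent* on a process if $\sup_h|\hat R_N(h,z_1^N)-R(h,P_N)|\to0$ in probability. Consider the pseudometric

$$\rho(z,z')=\sup_h|\ell(h,z)-\ell(h,z')|.$$

**Theorem 4.** *If $(\mathcal Z,\rho)$ is separable, then some estimator is uniformly consistent on all stationary processes. Otherwise, no estimator is uniformly consistent on all stationary 1-dependent processes.*

The proofs need several auxiliary results. Let $\Omega=\{0,1\}^{\mathbb N}$, with the uniform distribution $\lambda$. We view $\Omega$ as the group of 2-adic integers, so that $\mathbb Z\subset\Omega$ and the map $v\mapsto v+1$ preserves $\lambda$.

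A *copy of $\Omega$* is the image $C$ of a Borel injection $\iota:\Omega\to\mathcal Z$. An uncountable $\mathcal Z$ is Borel isomorphic to $\Omega\times\Omega$, so it contains uncountably many disjoint copies. In particular, every distribution on such a $\mathcal Z$ vanishes on some copy.

We call $\mu$ *$b$-hard* for a prior $\pi$ if $R(h,\mu)>b$ for $\pi$-almost every $h$. Mixtures of priors will always be countable with positive weights. A distribution is $b$-hard for a mixture exactly when it is $b$-hard for every component.

**Lemma 1.** *Suppose there is no universal prior. Then there are numbers $a<b$ and a copy $C$ of $\Omega$ with the following property: every prior has a $b$-hard distribution $\mu$ with $R^*(\mu)<a$ and $\mu(C)=0$.*

*Proof.* By the remarks after Definition 2, $\mathcal Z$ is uncountable. Take disjoint copies $C_1,C_2,\dots$ of $\Omega$. Suppose that for every $j$ and all rationals $a<b$ some prior $\pi_{j,a,b}$ violates the property. We show that a mixture $\pi$ of these priors is universal.

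Given $\mu$ and $\varepsilon\in(0,1)$, choose $j$ with $\mu(C_j)<\varepsilon/4$. Let $\mu'$ be $\mu$ conditioned on the complement of $C_j$. Then $|R(h,\mu)-R(h,\mu')|\le\varepsilon/4$ for all $h$. Choose rationals with

$$R^*(\mu)+\varepsilon/4<a<b<R^*(\mu)+\varepsilon/2.$$

Since $R^*(\mu')<a$ and $\mu'(C_j)=0$, the distribution $\mu'$ is not $b$-hard for $\pi_{j,a,b}$. So $\pi$ gives positive mass to $\{h:R(h,\mu')\le b\}\subseteq G_\varepsilon(\mu)$. This is a contradiction. ∎

The next lemma supplies stationarity. We write $\omega_1$ for the set of countable ordinals.

**Lemma 2.** *Let $T$ be a standard Borel space and let $B_n\subseteq T^{n+1}$, $n\ge1$, be analytic. Suppose there is a sequence $(\tau_\alpha)_{\alpha<\omega_1}$ in $T$ such that*

$$(\tau_{\alpha_0},\dots,\tau_{\alpha_n})\in B_n\quad\text{for all } n\ge1 \text{ and }\alpha_0<\dots<\alpha_n.$$

*Then there is a Borel map $F:\Omega\to T$ such that*

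$$(F(v+j_0),\dots,F(v+j_n))\in B_n$$

*for all $v\in\Omega\setminus\mathbb Z$, all $n\ge1$ and all integers $j_0<\dots<j_n$.*

*Proof.* Give $T$ a compatible Polish topology and put $B_0=T$. Each $B_n$ is nonempty and analytic, so it is the image of a continuous map $\phi_n:\mathbb N^{\mathbb N}\to T^{n+1}$. For each increasing tuple $\bar\alpha=(\alpha_0,\dots,\alpha_n)$ choose a witness $w(\bar\alpha)\in\mathbb N^{\mathbb N}$ with

$$\phi_n(w(\bar\alpha))=(\tau_{\alpha_0},\dots,\tau_{\alpha_n}).$$

A *$k$-block* is an increasing tuple of $2^k$ countable ordinals, with positions $0,\dots,2^k-1$. Its *pattern* records, for each nonempty set of positions, the first $k$ entries of the witness of the corresponding subtuple. There are only countably many patterns. A family of blocks is *unbounded* if it has members that start above any given countable ordinal.

We construct unbounded families $\mathcal F_k$ of $k$-blocks with two properties. All members of $\mathcal F_k$ have the same pattern, and both halves of each member of $\mathcal F_{k+1}$ belong to $\mathcal F_k$.

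Let $\mathcal F_0$ consist of all 0-blocks. Given $\mathcal F_k$, the increasing concatenations of two of its members form an unbounded family. Split this family by pattern. A countable subset of $\omega_1$ is bounded, so one of the countably many parts is unbounded. We take it as $\mathcal F_{k+1}$.

Pick a block $(\alpha^k_i)_{i<2^k}$ in each $\mathcal F_k$. For $v\in\Omega$ let $i_k=v\bmod2^k$. Let $0=j_0<\dots<j_n$, and suppose that $i_k+j_n<2^k$ for all large $k$. This always holds if $n=0$. It also holds if $v\notin\mathbb Z$, since then $v$ has infinitely many zero digits and $2^k-i_k\to\infty$. For large $k$ put

$$w_k=w(\alpha^k_{i_k+j_0},\dots,\alpha^k_{i_k+j_n}).$$

We have $i_{k+1}\in\{i_k,i_k+2^k\}$. The subtuple that defines $w_{k+1}$ therefore lies in one half of the $(k+1)$-block, at positions $i_k+j_0,\dots,i_k+j_n$ of that half. That half has the same pattern as the chosen $k$-block. So $w_{k+1}$ and $w_k$ agree in their first $k$ entries, and $w_k$ converges to some $w_\infty\in\mathbb N^{\mathbb N}$.

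For $n=0$, continuity of $\phi_0$ shows that $F(v)=\lim_k\tau_{\alpha^k_{i_k}}$ exists for every $v$. The map $F$ is Borel, being a pointwise limit of simple functions. For general $n$ and $v\notin\mathbb Z$, we have $(v+j_r)\bmod2^k=i_k+j_r$ for large $k$. Hence

$$(F(v+j_0),\dots,F(v+j_n))=\lim_k\phi_n(w_k)=\phi_n(w_\infty)\in B_n.$$

The case $j_0\ne0$ follows on replacing $v$ by $v+j_0$. ∎

Lemma 2 will give a stationary sequence of hard distributions. They still have to become conditional distributions given the *observed* past. We achieve this by announcing the next distribution in encrypted form. The oracle knows the key and can read the announcement, while the learner cannot.

Let $(u_t)$ be a stationary sequence in $\Omega$ with marginal $\lambda$ whose terms are almost surely distinct. Let $C=\iota(\Omega)$ be a copy of $\Omega$, and let $\nu$ be the image of $\lambda$ under $\iota$. Let $(\mu_v)_{v\in\Omega}$ be a Borel family of distributions with $\mu_v(C)=0$ for $\lambda$-almost all $v$.

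We denote by $Q_N$ the distribution on $\Omega^{N+1}\times\mathcal Z^N$ obtained by drawing $u_1^{N+1}$, and then drawing $z_1,\dots,z_N$ independently with $z_t\sim\frac12(\mu_{u_t}+\nu)$. Under $Q_N$, observations in $C$ are pure noise.

**Lemma 3.** *Let $E_N$, $N\ge1$, be $Q_N$-null sets. There is a stationary process $z$, defined jointly with $u$, such that for every $N\ge1$:*

- *(i) almost surely, $(u_1^{N+1},z_1^N)\notin E_N$;*
- *(ii) with probability at least $1/4$, $P_N=\mu_{u_{N+1}}$.*

*If $u$ is a Bernoulli shift, so is $z$. If $u$ is i.i.d., then $z$ is 1-dependent.*

*Proof.* Take i.i.d. fair bits $s_t$ and i.i.d. uniform variables $\zeta_t\in[0,1]$, with $u,s,\zeta$ independent. Choose a Borel map $\psi$ with $\psi(v,\zeta_t)\sim\mu_v$ for every $v$.

A *key* is a map $\xi$ from finite binary strings to $\{0,1\}$. It defines a homeomorphism $\theta_\xi$ of $\Omega$ by

$$\theta_\xi(v)_k=v_k\oplus\xi(v_1,\dots,v_{k-1}).$$

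Call $t$ a *signal time* if $(s_t,s_{t+1})=(1,0)$, and set

$$z_t=\begin{cases}\iota(\theta_\xi(u_{t+1}))&\text{if $t$ is a signal time,}\\ \psi(u_t,\zeta_t)&\text{otherwise.}\end{cases}$$

For a fixed key, $z_t$ is a fixed function of $(u,s,\zeta)$ at times $t$ and $t+1$. This gives stationarity and the last two assertions.

The time $N$ is a signal time with probability $1/4$, and almost surely this happens exactly when $z_N\in C$. In that case $N+1$ is not a signal time. So, given $u$, $s$ and $(\zeta_t)_{t\le N}$, the sample $z_{N+1}$ has distribution $\mu_{u_{N+1}}$. On the same event $u_{N+1}=\theta_\xi^{-1}(\iota^{-1}(z_N))$ is a function of $z_N$. The tower property now gives (ii), for every key.

To obtain (i), let the values of $\xi$ be i.i.d. fair bits, independent of everything else, and condition on $u$ and $s$. Choose $k$ such that $u_2,\dots,u_{N+1}$ have distinct prefixes of length $k$. Beyond position $k$, the digits of $\theta_\xi(u_2),\dots,\theta_\xi(u_{N+1})$ use pairwise different bits of the key, and none of these bits is used for the first $k$ digits. The joint law of these $N$ sequences is therefore at most $2^{kN}\lambda^{\otimes N}$. Hence the conditional law of $z_1^N$ is at most

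$$2^{(k+1)N}\bigotimes_{t=1}^N\tfrac12(\mu_{u_t}+\nu).$$

Thus, for a random key, the law of $(u_1^{N+1},z_1^N)$ is absolutely continuous with respect to $Q_N$. Enlarge each $E_N$ to a Borel null set. By Fubini's theorem, almost every key satisfies (i) for all $N$, and we fix one such key. ∎

**Corollary 1.** *Let $\mathcal H$ be conditionally learnable for all stationary 1-dependent processes. Let $a<b$, and let $(\mu_v)$ be a Borel family with $R^*(\mu_v)\le a$ for all $v$. Then some $h$ satisfies $\lambda\{v:R(h,\mu_v)\le b\}>0$.*

*Proof.* If $\mathcal Z$ is countable, some member of a countable sufficient subclass has this property. Otherwise choose a copy $C$ of $\Omega$ that is null for $\int\mu_v\,\lambda(dv)$, and let $u$ be i.i.d.

Suppose that no such $h$ exists. Given a learner, let $E_N$ be the set on which $\mu_{u_{N+1}}$ is not $b$-hard for $A_N(z_1^N)$. Under $Q_N$, the variables $u_{N+1}$ and $z_1^N$ are independent, so $E_N$ is null by Fubini's theorem. Lemma 3 gives a 1-dependent process with $\mathbb P[\Delta_N>b-a]\ge1/4$ for all $N$. Since the learner was arbitrary, this contradicts learnability. ∎

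The last auxiliary result is a classical theorem of ergodic theory.

**Lemma 4** (Arnoux et al., 1985). *Let $U$ and $V$ be invertible, ergodic, measure-preserving maps of nonatomic standard probability spaces. There is a measurable function $p$ with values in $\{1,2,\dots\}$ such that $x\mapsto U^{p(x)}x$ is invertible, measure-preserving and isomorphic to $V$.*

We can now prove the theorems, beginning with the finite sample bound.

*Proof of Theorem 2.* Put $l_t(g)=\ell(g_t,z_{t+1})$. Let $\Pi_j$ be the distribution proportional to $\exp(-\eta\sum_{t=0}^{j-1}l_t)\,\Pi$. Let $D$ be the set of rules of depth $m$ with $g(c)\in G_\varepsilon(\mu_c)$ for every context $c$ of positive probability. Then

$$\Pi(D)\ge2^{-m-1}\prod_c\pi(G_\varepsilon(\mu_c))>0.$$

We use the standard analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006). Hoeffding's lemma gives $\ln\int e^{-\eta l_j}d\Pi_j\le-\eta\int l_j\,d\Pi_j+\eta^2/8$. We sum over $j$, restrict the resulting integral to $D$, and apply Jensen's inequality:

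$$\begin{aligned}\sum_{j=0}^{n-1}\int l_j\,d\Pi_j&\le-\frac1\eta\ln\int e^{-\eta\sum_{j<n}l_j}\,d\Pi+\frac{\eta n}8\\&\le\int\sum_{j=0}^{n-1}l_j\;d\Pi(\cdot\mid D)+\frac1\eta\ln\frac1{\Pi(D)}+\frac{\eta n}8.\end{aligned}$$

By stationarity, the $j$-th term on the left has expectation $\mathbb E[\ell(h_N,z_{N+1})\mid J=j]$. So the left side has expectation $n\,\mathbb E R(h_N,P_N)$. Each $g\in D$ satisfies $\mathbb E\,l_j(g)\le\mathbb E R^*(\mu_{c_m(0)})+\varepsilon$.

Conditioning on less information cannot lower the expected optimal risk, so $\mathbb E R^*(P_N)\ge\mathbb E R^*(P_\infty)$. Dividing by $n$ and using $(m+1)\ln2+1/8\le m+1$ proves the bound.

For the same reason, $\gamma_m\ge0$. The σ-algebras generated by $c_m(0)$ increase to the one generated by $z_{-\infty}^0$. By martingale convergence, $R(h,\mu_{c_m(0)})\to R(h,P_\infty)$ almost surely for each $h$. By Fubini's theorem, almost surely this holds for $\pi$-almost all $h$, and for these $h$

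$$\limsup_m R^*(\mu_{c_m(0)})\le R(h,P_\infty).$$

Since $\pi$ is universal, such $h$ can be found in $G_\varepsilon(P_\infty)$ for every $\varepsilon>0$. The upper limit is therefore at most $R^*(P_\infty)$. The reverse Fatou lemma gives $\gamma_m\to0$. ∎

*Proof of Theorem 1.* For (a)⇒(b), let $N\to\infty$ in Theorem 2, and then $m\to\infty$ and $\varepsilon\to0$. The implication (b)⇒(c) is immediate.

For (a)⇒(d), let the conditional Gibbs learner use rules of depth 0 only. The bound of Theorem 2 remains valid for $m=0$, and $\gamma_0=0$ for i.i.d. data. For each $J$, this learner is the exponential mechanism of McSherry and Talwar (2007). Changing one sample changes the density of its output by a factor of at most $e^{2\eta}\le e^2$.

For (d)⇒(a), fix samples $S_N\in\mathcal Z^N$ and let $\pi$ be a mixture of the measures $A_N(S_N)$. Privacy gives $A_N(S)\le e^{\alpha N}A_N(S_N)$ for all $S$. On i.i.d. data from $\mu$, the output lies in $G_\varepsilon(\mu)$ with positive probability for large $N$. Hence $\pi(G_\varepsilon(\mu))>0$.

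It remains to prove the final assertion when (a) fails, which also gives (c)⇒(a). Take $a<b$ and $C=\iota(\Omega)$ from Lemma 1, and put $\delta=b-a$. Fix a learner. For distributions $\tau_1,\dots,\tau_N$ on $\mathcal Z$ define the prior

$$\pi_N[\tau_1^N]=\int A_N(z_1^N)\prod_{t=1}^N\tfrac12(\tau_t+\nu)(dz_t).$$

It depends on $\tau_1^N$ in a Borel way. Let $T$ be the Borel set of distributions that vanish on $C$, and let

$$B_N=\big\{\tau_1^{N+1}\in T^{N+1}:\ R^*(\tau_{N+1})<a\ \text{ and }\ \tau_{N+1}\text{ is $b$-hard for }\pi_N[\tau_1^N]\big\}.$$

The first condition is analytic and the second is Borel, so $B_N$ is analytic.

We choose $\tau_\alpha\in T$, $\alpha<\omega_1$, by transfinite recursion, starting from any $\tau_0\in T$. At a stage $\alpha>0$ there are only countably many priors $\pi_N[\tau_{\alpha_1},\dots,\tau_{\alpha_N}]$ with $N\ge1$ and $\alpha_1<\dots<\alpha_N<\alpha$. We obtain $\tau_\alpha$ by applying Lemma 1 to a mixture of them. This sequence satisfies the hypothesis of Lemma 2. Let $F$ be the resulting map, and put $\mu_v=F(v)$.

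Apply Lemma 4 with $U$ the ergodic map $v\mapsto v+1$ and $V$ the two-sided shift on fair coin tosses. This yields a Bernoulli shift $(u_t)$ with marginal $\lambda$ whose increments $u_{t+1}-u_t$ are positive integers. Its terms are distinct. By Lemma 2, almost surely

$$(\mu_{u_1},\dots,\mu_{u_{N+1}})\in B_N\quad\text{for all }N.\tag{1}$$

Let $E_N$ be the set on which the number $A_N(z_1^N)\{h:R(h,\mu_{u_{N+1}})\le b\}$ is positive. Under $Q_N$, the conditional expectation of this number given $u_1^{N+1}$ equals

$$\pi_N[\mu_{u_1},\dots,\mu_{u_N}]\{h:R(h,\mu_{u_{N+1}})\le b\},$$

which is zero by (1). So $E_N$ is $Q_N$-null.

Let $z$ be the Bernoulli shift given by Lemma 3. By (i) and (1), almost surely

$$R(h_N,\mu_{u_{N+1}})>b\qquad\text{and}\qquad R^*(\mu_{u_{N+1}})<a.$$

By (ii), $\mathbb P[\Delta_N>\delta]\ge1/4$ for every $N$. ∎

*Proof of Theorem 3.* A universal prior suffices by Theorem 1. Suppose that there is none, but that $\mathcal H$ is conditionally learnable for all stationary 1-dependent processes. We show that $\mathfrak R_n\not\to0$.

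Take $a<b$ from Lemma 1, and let "hard" mean $b$-hard. For a prior $\pi$ put

$$\kappa(\pi)=\inf\{R^*(\mu):\mu\text{ is hard for }\pi\},\qquad a_0=\sup_\pi\kappa(\pi)\le a.$$

The value of $\kappa$ at a mixture is at least its value at each component. So the supremum is attained at some prior $\pi_0$. Let $M$ be the Borel set of distributions that are hard for $\pi_0$. Then $R^*\ge a_0$ on $M$.

A *$\delta$-ladder of length $L$* consists of $\mu_1,\dots,\mu_L\in M$ and $h_1,\dots,h_L\in\mathcal H$ with

$$R(h_j,\mu_i)\le a_0+\delta\ \text{ for } i\le j,\qquad R(h_j,\mu_i)>b\ \text{ for } i>j.$$

We claim that for every $L$, every $\delta>0$ and every prior $\pi$, there is a $\delta$-ladder of length $L$ whose distributions are all hard for $\pi$. For $L=1$ this holds because $\kappa(\frac12(\pi+\pi_0))=a_0$.

Assume the claim for $L$, and put $\delta'=\delta/(2L)$. Let $T$ be the Borel set of $\delta'$-ladders of length $L$ whose distributions are hard for $\pi$. Let $B_1\subseteq T^2$ consist of the pairs in which every hypothesis of the first ladder has risk above $b$ under every distribution of the second. Put $B_n=T^{n+1}$ for $n\ge2$.

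Transfinite recursion gives a sequence as in Lemma 2. At each stage, apply the induction hypothesis to a mixture of $\pi$ and the point masses at the countably many earlier hypotheses. Let $F:\Omega\to T$ be the resulting map.

Let $\bar\mu_v$ be the average of the $L$ distributions in $F(v)$. The last hypothesis of $F(v)$ shows that $R^*(\bar\mu_v)\le a_0+\delta'$. By Corollary 1, there is an $h$ with $R(h,\bar\mu_v)\le a_0+2\delta'$ for all $v$ in a set $W$ of positive measure. Each of the $L$ risks in this average is at least $a_0$, so each is at most $a_0+2L\delta'=a_0+\delta$.

By Poincaré recurrence, $W\setminus\mathbb Z$ contains points $v$ and $v+j$ with $j\ge1$. Append $h$ and any distribution of $F(v+j)$ to the ladder $F(v)$. The result is a $\delta$-ladder of length $L+1$ whose distributions are hard for $\pi$. This proves the claim.

Now take $\delta=(b-a_0)/2$ and a ladder of length $2^n$. The risk of $h_j$ under $\mu_i$ reveals whether $j\ge i$. Binary search for $j$ thus gives a tree of distributions $\mu_t(\sigma_1^{t-1})$ and hypotheses $h_\sigma$ such that

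$$\sigma_t\big(R(h_\sigma,\mu_t(\sigma_1^{t-1}))-(b-\delta/2)\big)\ge\delta/2\quad\text{for all }\sigma\text{ and }t\le n.$$

Label each node by a sample from its distribution. On average over the labels and the signs, $\frac1n\sum_t\sigma_t\ell(h_\sigma,\mathbf z_t(\sigma_1^{t-1}))$ is at least $\delta/2$. Hence $\mathfrak R_n\ge\delta/2$ for all $n$. ∎

*Proof of Theorem 4.* Suppose first that $(\mathcal Z,\rho)$ is not separable. Then for some $\varepsilon>0$ there are uncountably many points at pairwise distance greater than $2\varepsilon$. Apply Lemma 2 with $T=\mathcal Z$, the analytic set $B_1=\{\rho>2\varepsilon\}$, and $B_n=T^{n+1}$ for $n\ge2$. We obtain $F$ with $\rho(F(v),F(v+j))>2\varepsilon$ for $v\notin\mathbb Z$ and $j\ne0$.

For a Borel function $f$ on $\mathcal H$, let

$$W_f=\Big\{v\notin\mathbb Z:\ \sup_h|f(h)-\ell(h,F(v))|\le\varepsilon\Big\}.$$

This set has analytic complement, so it is measurable. By the triangle inequality, its translates by integers are pairwise disjoint. Hence $\lambda(W_f)=0$.

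Let $\mu_v$ be the point mass at $F(v)$, let $u$ be i.i.d., and let $C$ be a copy of $\Omega$ that is null for the law of $F(u_0)$. Given an estimator, let $E_N$ be the set on which $u_{N+1}\in W_f$ for $f=\hat R_N(\cdot,z_1^N)$. It has analytic complement and is $Q_N$-null by Fubini's theorem. On the 1-dependent process of Lemma 3, the uniform error exceeds $\varepsilon$ with probability at least $1/4$ for every $N$.

Now suppose that $(\mathcal Z,\rho)$ is separable. Countably many hypotheses suffice to compute $\rho$ on a countable dense set, and then, by the triangle inequality, everywhere. So $\rho$ is Borel. Choose countable Borel partitions $\mathcal V_1,\mathcal V_2,\dots$ that refine one another, with the cells of $\mathcal V_k$ of diameter at most $1/k$, and pick a point in every cell.

Let $\mathcal H'$ be the countable set of finitely supported distributions with rational weights on these points. We equip it with the loss

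$$\ell'(q,z)=\sum_{k\ge1}2^{-k-1}\sum_{S\in\mathcal V_k}\big(q(S)-\mathbb I[z\in S]\big)^2\in[0,1].$$

Up to a term that does not depend on $q$, the risk of $q$ under $\mu$ is

$$\sum_{k\ge1}2^{-k-1}\sum_{S\in\mathcal V_k}(q(S)-\mu(S))^2,$$

and the infimum of this expression over $\mathcal H'$ is zero. Theorem 1 applies to the countable class $\mathcal H'$. It gives a learner whose outputs $q_N$ satisfy $\mathbb E|q_N(S)-P_N(S)|\to0$ for every cell $S$. For each $k$,

$$\sup_h|R(h,q_N)-R(h,P_N)|\le\frac2k+2\sum_{S\in\mathcal V_k}\big(P_N(S)-q_N(S)\big)^+.$$

The expectation of each summand tends to zero and is at most $\mathbb P[z_1\in S]$. By dominated convergence, and since $k$ is arbitrary, the expectation of the left side tends to zero. Finally, let $\hat R_N(h,z_1^N)$ be the average of $R(h,q_N)$ over the learner's randomness. By Jensen's inequality, this estimator is uniformly consistent. ∎

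## 5 Examples

The following examples separate the notions studied above.

**Example 1: learning without uniform convergence.** Let $\mathcal Z=\mathbb R^k\times\{\pm1\}$ with the $0/1$-loss. Let $\mathcal H$ consist of the affine classifiers, which predict $+1$ exactly when $\langle w,x\rangle+r\ge0$. Choose rational $w_j,r_j$ with $\|w_j-w\|\le j^{-2}$ and $r_j-r\in[1/j,2/j]$. The corresponding classifiers converge pointwise to the given one, also on its boundary. So the rational classifiers are sufficient, and $\mathcal H$ is conditionally learnable for all stationary processes.

However, distinct points are at $\rho$-distance 1. By Theorem 4, no estimator is uniformly consistent, even on 1-dependent processes. In Lemma 3 the next distribution is read from $z_N$ alone, so the same holds for every finite history length. The regularity assumptions in the uniform convergence theorem of Zimin and Lampert (2015) therefore cannot be replaced by mixing and capacity bounds, whatever the estimator.

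**Example 2: finite VC dimension is not enough.** In Example 1, take $k=2$ and keep only the classifiers with $r=0$ and $\|w\|=1$. Let $v\mapsto x_v$ be a Borel map that carries $\lambda$ to the uniform distribution on the unit circle. Let $\mu_v$ be uniform on the two points $(x_v,+1)$ and $(-x_v,+1)$.

Then $R^*(\mu_v)=0$, but a classifier has risk $1/2$ unless $w\perp x_v$. By Corollary 1, no learner with outputs in this class succeeds on all stationary 1-dependent processes. Finite VC dimension is not necessary either, since every countable class is conditionally learnable.

**Example 3: randomization can be necessary.** Let $\mathcal H=[0,1]$ and $\mathcal Z=[0,1]^{\mathbb N}$. The loss is 1 if $h$ is an entry of $z$, and 0 otherwise. By Fubini's theorem, Lebesgue-almost every $h$ has zero risk under any given $\mu$. So $R^*\equiv0$ and the uniform prior is universal, although no countable subclass is sufficient.

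Given a deterministic learner, choose $\tau_\alpha\in\mathcal Z$, $\alpha<\omega_1$, so that $\tau_\alpha$ lists its outputs on all finite increasing tuples of earlier terms. Lemma 2 gives a stationary process $z_t=F(u_0+t)$, with $u_0\sim\lambda$, on which $h_N$ is almost surely an entry of $z_{N+1}$. Thus $\Delta_N=1$ for all $N$.

**Example 4: mixing can help for large classes.** Let $\mathcal H=\mathcal Z=\mathbb N^{\mathbb N}$. The loss is 1 if $z(k)>h(k)$ for all large $k$, and 0 otherwise. Given a prior $\pi$, choose $z$ with $\pi\{h:h(k)\ge z(k)\}\le2^{-k}$ for all $k$. By the Borel–Cantelli lemma, $\pi$-almost every $h$ has loss 1 on $z$, while $h=z$ has loss 0. So there is no universal prior, and every learner fails on some Bernoulli shift.

On a stationary β-mixing process, however, the learner $h_N(k)=\max_{t\le N}z_t(k)$ succeeds. Consider $m+1$ samples at spacing $\lfloor N/m\rfloor$, the last of which is $z_{N+1}$. The probability of any event about them is within $m\beta(\lfloor N/m\rfloor)$ of its value for independent samples (Yu, 1994, Corollary 2.7). Therefore, for every $k$,

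$$\mathbb P[z_{N+1}(k)>h_N(k)]\le\frac1{m+1}+m\,\beta(\lfloor N/m\rfloor).$$

By Fatou's lemma, $\mathbb E\,\ell(h_N,z_{N+1})$ obeys the same bound. Letting $N\to\infty$ and then $m\to\infty$ gives $\mathbb E\Delta_N\to0$. So the obstruction found in Theorem 1 cannot, in general, be detected with i.i.d. or β-mixing data.

## 6 Discussions

A finite history is often treated as a tractable substitute for the full one. Without mixing, it can be the harder target. Two hypotheses are always learnable for the full history. We now show, in the spirit of Nobel (1999), that they need not be learnable for ergodic processes when the risk is conditioned on $z_N$ only.

Let the labels $y_t$ be i.i.d. bits with mean $1/3$, and let $\mathcal H=\{0,1\}$ with loss $\mathbb I[h\ne y]$. Let $s^1,s^2,\dots$ be stationary binary Markov chains with uniform marginals, independent of each other and of $y$, where $s^k$ flips with probability $p_k\le1/2$ at each step. Put

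$$z_t=\big(y_t,\,(y_{t+1}\oplus s^k_t)_{k\ge1}\big).$$

Suppose $p_1,\dots,p_{k-1}>0$ have been chosen, and provisionally set the other $p_j$ to zero. The process is then a mixture of ergodic processes, in each of which $z_N$ determines $y_{N+1}$. A consistent learner therefore has $\mathbb P[h_{N_k}=y_{N_k+1}]\ge0.9$ at some time $N_k>N_{k-1}$. Set $p_k=2^{-k}/(20N_k)$ and continue.

The final process is ergodic. The chains $s^j$, $j\ge k$, flip before time $N_k$ with total probability at most $0.05$, so $\mathbb P[h_{N_k}=1]\ge1/3-0.15$ for all $k$. But now $y_{N+1}$ is independent of $z_N$. Conditioned on $z_N$, the hypothesis 1 has excess risk $1/3$, and the learner is not consistent.

Convergence in probability cannot in general be improved to almost sure convergence in Theorem 1. This fails already for binary sequences and the square loss (Bailey, 1976; Ryabko, 1988). Theorem 2 also gives no rate that is uniform over processes, because both $\gamma_m$ and the prior masses depend on the process.

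The bound of Theorem 2 holds for all depths $m\le n$ at once. Since the depth sets both the history length and the resolution, neither has to be selected by cross-validation. We make no claim about computation: sampling from the Gibbs distribution may be expensive.

Finally, the lower bound uses the Borel measurability of the learner, which makes the sets $B_N$ analytic. It does not cover learners that are only universally measurable.

## 7 Conclusion and possible extensions

We have shown that the conditional risk given the full history can be minimized on all stationary processes exactly when the hypothesis class has a universal prior. In that case a Gibbs learner with history-dependent weights succeeds. Otherwise every learner fails, with probability at least $1/4$ at each step, on a stationary coding of an i.i.d. sequence. Uniform estimation obeys a different and more restrictive criterion.

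Several extensions are natural. Theorem 3 does not treat mixing processes for classes of large sequential complexity, where Example 4 shows that the answer can change. Unbounded losses would require integrability conditions in the upper bound. It would also be interesting to find a quantitative form of Theorem 1 that relates the sample complexity of private learning to conditional learning on suitably restricted families of processes.
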